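\documentclass[11pt]{article}
\usepackage{fullpage,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb,float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Nbr}{\mathcal{N}_{[\,]}}
\newcommand{\AH}{\overline{\mathrm{H\ddot{o}l}}^\beta_H(\Omega,\mu)}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{\bf A Short Proof of Efficient Agnostic Learning\\ with Average Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit agnostic regression over a metric space against functions that are H\"older smooth on average with respect to the unknown data distribution. \citet{hkk24} showed that this problem can be solved in polynomial time. Their proof combines uniform convergence and linear programming with three earlier results: a bracketing entropy bound, a tail bound for empirical smoothness, and an extension theorem.

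We give a one-page proof that needs none of these ingredients. The algorithm, a variant of one due to \citet{hm07}, makes a single pass of gradient descent over a greedily built partition. The only external result used is the Azuma--Hoeffding inequality. The resulting sample complexity has explicit constants and no hidden logarithmic factors, and the running time is at most quadratic. Separately, we derive the accompanying bracketing and uniform convergence bounds in a few lines each.
\end{abstract}

\section{Introduction}

Classical guarantees in nonparametric regression depend on the steepest slope of the function being learned \citep{gkkw02}, even when that slope occurs where data rarely fall. \citet{agk21} proposed to measure the slope at each point separately and to average it over the data distribution. \citet{hkk23} extended this \emph{average smoothness} to H\"older exponents and found nearly optimal rates for noiseless labels. For noisy labels their learner took exponential time.

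The main theorem of \citet[Theorem~4]{hkk24} removed this obstacle. It states that, for $0<\eps<H$, a polynomial time algorithm given
\begin{equation}\label{eq:old}
\widetilde{O}\left(\frac{\Ncal_\Omega\left(\left(\frac{\eps}{640H\log(1/\eps)}\right)^{1/\beta}\right)+\log(1/\delta)}{\eps^2}\right)
\end{equation}
examples comes, with probability at least $1-\delta$, within $\eps$ of the best risk among functions of average $\beta$-slope at most $H$. Here $\Ncal_\Omega$ is the covering number of the instance space.

Their proof, the only one we are aware of, has five parts. A tail bound shows that a good competitor is also smooth on the sample. A linear program then fits empirically smooth labels, and an extension theorem turns these into a function that is smooth under the true distribution. Finally, a bracketing entropy bound and a uniform convergence theorem show that this function generalizes. The tail bound, the extension theorem and the entropy bound are imported from \citet{hkk23}.

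This machinery serves to place the \emph{output} in an average-smoothness class, which the learner does not know, and to control that class. The theorem, however, asks only that the output have small risk. We therefore use the smoothness of the competitor alone, and only once.

\subsection{Our Contributions.}

\begin{itemize}
\item \textbf{A short proof of the main theorem (Theorem~\ref{thm:alg}).}
We show that
\[
\frac{\Ncal_\Omega\left(\left(\frac{\eps}{8H}\right)^{1/\beta}\right)+32\log(1/\delta)}{\eps^2}
\]
examples suffice for a one-pass algorithm with at most quadratic running time. The complete proof is in Section~\ref{sec:algproof} and can be read directly after the preliminaries.

\item \textbf{A short route to uniform convergence (Theorems~\ref{thm:bracket} and~\ref{thm:uc}).}
Although the algorithm no longer needs it, we also recover the uniform convergence bound of \citet{hkk24}. The entropy estimate behind it follows from rounding the function on one fixed partition.
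\end{itemize}

\paragraph{Related work.}
Growing a net greedily and running an online learner at each of its points is the idea of \citet{hm07}, who used it against Lipschitz competitors. It was developed further by \citet{ko13} and \citet{doc15}. The latter analysis is the closest to ours: it treats the absolute loss with binary labels and, as we do, compares each local learner with the competitor's value at the net point. \citet{kc20} and \citet{lgw24} give more elaborate online methods that adapt to smoothness varying from region to region. Our potential argument is the standard one for online gradient descent \citep{z03}, and the passage from regret to risk follows \citet{ccg04}. What we add is the observation that this analysis needs the competitor's slope only at the \emph{incoming example}. After a truncation, the mean of that slope can therefore replace its supremum at no cost.

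\section{Preliminaries}

\paragraph{Setting.}
Let $(\Omega,\rho)$ be a metric space, let $\Dcal$ be a distribution on $\Omega\times[0,1]$ whose marginal on $\Omega$ is $\mu$, and let $S=(X_t,Y_t)_{t=1}^n\sim\Dcal^n$. The risk and empirical risk of $f:\Omega\to[0,1]$ are
\[
L_\Dcal(f):=\E_{(X,Y)\sim\Dcal}|f(X)-Y|~,\qquad L_S(f):=\frac1n\sum_{t=1}^n|f(X_t)-Y_t|~.
\]
We adopt the usual conventions that functions are Borel and that $\rho$ is jointly measurable; the latter is automatic in totally bounded spaces. Running times count arithmetic operations and distance evaluations. Logarithms are natural, and throughout $\beta\in(0,1]$, $H>0$ and $\delta\in(0,1)$.

\paragraph{Metric notions.}
We write $B(x,r)$ for the closed ball, and $\Ncal_\Omega(r)$ for the least number of balls of radius $r$ that cover $\Omega$. Our bounds are vacuous when this number is infinite. Assigning each point to the first ball of a cover that contains it splits $\Omega$ into at most $\Ncal_\Omega(r/2)$ Borel sets of diameter at most $r$. In particular, a set whose points are pairwise more than $r$ apart has at most $\Ncal_\Omega(r/2)$ elements.

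\paragraph{Bracketing.}
An $\alpha$-bracket is a pair of functions $l\le u$ from $\Omega$ to $[0,1]$ with $\E_\mu[u-l]\le\alpha$. It contains $f$ if $l\le f\le u$ everywhere. We write $\Nbr(\Fcal,L_1(\mu),\alpha)$ for the least number of $\alpha$-brackets that together contain every member of $\Fcal$.

\paragraph{Concentration.}
We use the Azuma--Hoeffding inequality \citep[Lemma~A.7]{cl06} in the following form. If each $Z_t\in[-1,1]$ is a function of the first $t$ examples, and $\E_{t-1}$ denotes expectation given the first $t-1$ examples, then with probability at least $1-\delta$,
\begin{equation}\label{eq:azuma}
\frac1n\sum_{t=1}^n\E_{t-1}Z_t\le\frac1n\sum_{t=1}^nZ_t+\sqrt{\frac{2\log(1/\delta)}{n}}~.
\end{equation}
Deterministic bounds on a single random quantity $W$ can be optimized without a union bound. Indeed, if $b_j\to b$ and $W\le b_j$ on an event $E_j$ of probability at least $1-\delta$, then $W\le b$ on $\limsup_jE_j$, which also has probability at least $1-\delta$.

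\subsection{Average smoothness \citep{agk21,hkk23}.}

The $\beta$-slope of $f$ at $x$ and the class of average-smooth functions are
\[
\Lambda_f^\beta(x):=\sup_{x'\ne x}\frac{|f(x)-f(x')|}{\rho(x,x')^\beta}~,\qquad
\AH:=\left\{f:\Omega\to[0,1]\,:\,\E_{X\sim\mu}\Lambda_f^\beta(X)\le H\right\}~.
\]
The only property of the slope that we need is immediate from its definition:
\begin{equation}\label{eq:slope}
|f(x')-f(x)|\le r^\beta\Lambda_f^\beta(x)\qquad\text{for every }x'\in B(x,r)~.
\end{equation}
The right-hand side does not involve $x'$. Thus $x'$ may depend on the data in any way, and $f$ may be arbitrarily steep there.

\section{Generalization bounds}\label{sec:gen}

We begin with the statistical results, which are proved in Section~\ref{sec:genproof} and are not used by the algorithm. The first takes the place of the entropy bound of \citet[Theorem~1]{hkk23}.

\begin{theorem}\label{thm:bracket}
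For every $\alpha\in(0,1]$,
\[
\log\Nbr\left(\AH,L_1(\mu),\alpha\right)\le2\,\Ncal_\Omega\left(\left(\tfrac{\alpha}{8H}\right)^{1/\beta}\right)\log(6/\alpha)~.
\]
\end{theorem}

The second is an explicit form of Theorems~2 and~3 of \citet{hkk24}.

\begin{theorem}\label{thm:uc}
Let $\Fcal$ be a class of functions from $\Omega$ to $[0,1]$. With probability at least $1-\delta$, every $f\in\Fcal$ and $\alpha\ge0$ satisfy
\[
|L_\Dcal(f)-L_S(f)|\le\alpha+\sqrt{\frac{2\log\Nbr(\Fcal,L_1(\mu),\alpha)+2\log(2/\delta)}{n}}~.
\]
In particular, with probability at least $1-\delta$, every $f\in\AH$ and $\alpha\in(0,1]$ satisfy
\[
|L_\Dcal(f)-L_S(f)|\le\alpha+\sqrt{\frac{4\,\Ncal_\Omega\left(\left(\frac{\alpha}{8H}\right)^{1/\beta}\right)\log(6/\alpha)+2\log(2/\delta)}{n}}~.
\]
\end{theorem}

The earlier bounds have $128H\log(1/\alpha)$ where ours have $8H$. Our covering number is therefore no larger than theirs for any $\alpha\le0.9$.

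\section{Efficient agnostic learning algorithm}

We now state the main result. The learner receives $\beta$, $H$ and $\eps$. It accesses $\Omega$ only through distances to sample points, and in particular is not given a cover.

\begin{theorem}\label{thm:alg}
Let $(\Omega,\rho)$ be a metric space, $\Dcal$ a distribution on $\Omega\times[0,1]$, and $\eps>0$. Run Algorithm~\ref{alg:main} with $r=2\left(\frac{\eps}{8H}\right)^{1/\beta}$ and $\eta=\eps/2$ on a sample $S\sim\Dcal^n$ of size
\[
n\ge\frac{\Ncal_\Omega\left(\left(\frac{\eps}{8H}\right)^{1/\beta}\right)+32\log(1/\delta)}{\eps^2}~.
\]
The algorithm takes time $O(n^2)$, and with probability at least $1-\delta$ its output $\widehat h:\Omega\to[0,1]$ satisfies
\[
L_\Dcal(\widehat h)\le\inf_{f\in\AH}L_\Dcal(f)+\eps~.
\]
\end{theorem}

This implies Theorem~4 of \citet{hkk24} over its whole range of parameters. For $\eps<1/2$ we have $640\log(1/\eps)\ge8$, so our sample size is within \eqref{eq:old} because $\Ncal_\Omega$ is nonincreasing. For $\eps\ge1/2$ one can output the constant $1/2$, whose risk is at most $\eps$.

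\begin{remark}[Doubling metrics]
A bounded space of doubling dimension $d$ has $\Ncal_\Omega(r)=O(r^{-d})$ for $r\le1$. For $\eps<H$ the sample size is then $O\left(H^{d/\beta}\eps^{-(d+2\beta)/\beta}+\eps^{-2}\log(1/\delta)\right)$, with a constant depending only on $d$, $\beta$ and the diameter.
\end{remark}

\begin{remark}[Computational complexity]
With $k=\min\{n,\Ncal_\Omega(r/2)\}$, training takes time $O(nk)$ and evaluating $\widehat h$ takes time $O(k)$. The corresponding bounds of \citet{hkk24} are $\widetilde O(n^{2\omega})$, where $\omega$ is the matrix multiplication exponent, and $O(n^2)$. Their construction has a by-product, not part of their theorem, that ours lacks: its output is itself average-smooth, with $H$ inflated by logarithmic factors. Our output is a step function.
\end{remark}

The proof in Section~\ref{sec:algproof} goes as follows. The algorithm groups the examples into cells of radius $r$. It keeps one number per cell and moves that number by $\eta$ towards each label that arrives there. On any sequence, this does almost as well as any fixed choice of one number per cell, and in particular as the values of a competitor $f$ at the cell centers. By \eqref{eq:slope}, using these values instead of $f(X_t)$ costs at most $r^\beta\Lambda_f^\beta(X_t)$ in round $t$, and this has mean at most $Hr^\beta$. The slope may be heavy-tailed, but losses never exceed $1$, so we may truncate. One application of \eqref{eq:azuma} then bounds the risk.

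\section{Proofs}

\subsection{Proofs of Theorems~\ref{thm:bracket} and~\ref{thm:uc}}\label{sec:genproof}

\begin{proof}[Proof of Theorem~\ref{thm:bracket}]
Let $r=2\left(\frac{\alpha}{8H}\right)^{1/\beta}$ and $m=\lceil4/\alpha\rceil$. Split $\Omega$ into at most $K=\Ncal_\Omega(r/2)$ sets of diameter at most $r$. Given $f\in\AH$, define $l$ on each set by rounding the infimum of $f$ there down to a multiple of $1/m$, and define $u$ by rounding the supremum up. Then $l\le f\le u$, and \eqref{eq:slope} shows that $u(x)-f(x)$ and $f(x)-l(x)$ are each at most $r^\beta\Lambda_f^\beta(x)+1/m$. Hence $\E_\mu[u-l]\le2Hr^\beta+2/m\le\alpha$. There are at most $(m+1)^{2K}\le(6/\alpha)^{2K}$ possible pairs $(l,u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uc}]
This is the classical bracketing argument \citep[Section~2.4]{vw96}, applied to the loss as in \citet{hkk24}. Fix $\alpha$ and a family of $M=\Nbr(\Fcal,L_1(\mu),\alpha)<\infty$ brackets for $\Fcal$. For each bracket $(l,u)$ put
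\[
\phi^-(x,y):=\max\{l(x)-y,\;y-u(x)\}~,\qquad\phi^+(x,y):=\max\{u(x)-y,\;y-l(x)\}~.
\]
Both take values in $[-1,1]$, and $\phi^+-\phi^-=u-l$. Every $f$ in the bracket satisfies $\phi^-\le|f(x)-y|\le\phi^+$. Writing $\E_S$ for the sample average, we get
\[
L_\Dcal(f)-L_S(f)\le\alpha+(\E_\Dcal-\E_S)\phi^-~,\qquad L_S(f)-L_\Dcal(f)\le\alpha+(\E_S-\E_\Dcal)\phi^+~.
\]
Apply \eqref{eq:azuma} to each of the $2M$ functions $\phi^-$ and $-\phi^+$, with failure probability $\delta/(2M)$. This proves the first claim for the fixed $\alpha$. The bound is deterministic, so we may optimize it over $\alpha$. The second claim follows from Theorem~\ref{thm:bracket}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:algproof}

Let $\clip(z)$ denote the point of $[0,1]$ nearest to $z$.

\begin{algorithm}[H]
\caption{Gradient descent on a greedy partition}\label{alg:main}
\begin{algorithmic}[1]
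\STATE \textbf{Input:} Sample $(X_t,Y_t)_{t=1}^n$, radius $r>0$, step size $\eta>0$.
\STATE Start with no cells and with $h_1\equiv1/2$.
\FOR{$t=1,\dots,n$}
\STATE If $X_t$ is in no cell, open a new cell with \emph{center} $X_t$, consisting of the points of $B(X_t,r)$ that are in no earlier cell.
\STATE Let $C_t$ be the cell containing $X_t$, and let $s_t=\sign(Y_t-h_t(X_t))$.
\STATE Set $h_{t+1}=\clip(h_t+\eta s_t\mathbf{1}_{C_t})$.
\ENDFOR
\STATE \textbf{Output:} $\widehat h=\frac1n\sum_{t=1}^nh_t$.
\end{algorithmic}
\end{algorithm}

Let $A$ be the final set of centers and let $a_t$ be the center of $C_t$, so that $\rho(X_t,a_t)\le r$. The centers are pairwise more than $r$ apart, hence $|A|\le K:=\Ncal_\Omega(r/2)$. The cells are disjoint and never change, so $h_t$ is constant on each of them; it equals $1/2$ on those not yet opened. Fix any $f\in\AH$.

\paragraph{Comparing with $f$ at the centers.}
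Let $\Phi_t:=\sum_{a\in A}(h_t(a)-f(a))^2$, so that $\Phi_1\le K/4$ and $\Phi_{n+1}\ge0$. Round $t$ changes only the term of $a_t$. Write $p=h_t(a_t)=h_t(X_t)$ and $c=f(a_t)$. Clipping cannot increase the distance to $c\in[0,1]$, so
\[
\Phi_t-\Phi_{t+1}\ge(p-c)^2-(p+\eta s_t-c)^2\ge2\eta s_t(c-p)-\eta^2~.
\]
Moreover, $s_t(c-p)=s_t(Y_t-p)-s_t(Y_t-c)\ge|p-Y_t|-|c-Y_t|$. Summing over $t$ and dividing by $2\eta n$ gives, for every sample,
\begin{equation}\label{eq:regret}
\frac1n\sum_{t=1}^n\Big(|h_t(X_t)-Y_t|-|f(a_t)-Y_t|\Big)\le\frac{K}{8\eta n}+\frac\eta2~.
\end{equation}

\paragraph{Using average smoothness.}
Define
\[
g(x,y):=\min\left\{1,\;|f(x)-y|+r^\beta\Lambda_f^\beta(x)\right\}~,
\]
a function that does not depend on the sample. By \eqref{eq:slope} and the definition of the class,
\begin{equation}\label{eq:envelope}
|f(a_t)-Y_t|\le g(X_t,Y_t)\qquad\text{and}\qquad\E_\Dcal\,g\le L_\Dcal(f)+Hr^\beta~.
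\end{equation}

\paragraph{Bounding the risk.}
Let $Z_t:=|h_t(X_t)-Y_t|-g(X_t,Y_t)\in[-1,1]$. The function $h_t$ is determined by the first $t-1$ examples, so $\E_{t-1}Z_t=L_\Dcal(h_t)-\E_\Dcal\,g$. We apply convexity of the risk, then \eqref{eq:azuma}, and then Eqs.~(\ref{eq:regret}) and~(\ref{eq:envelope}). With probability at least $1-\delta$,
\begin{align*}
L_\Dcal(\widehat h)\le\frac1n\sum_{t=1}^nL_\Dcal(h_t)
&\le\E_\Dcal\,g+\frac1n\sum_{t=1}^nZ_t+\sqrt{\frac{2\log(1/\delta)}{n}}\\
&\le L_\Dcal(f)+Hr^\beta+\frac{K}{8\eta n}+\frac\eta2+\sqrt{\frac{2\log(1/\delta)}{n}}~.
\end{align*}
Each of the last four terms is at most $\eps/4$, because $Hr^\beta=2^\beta\eps/8$, $\eta=\eps/2$ and $n\eps^2\ge K+32\log(1/\delta)$. The resulting bound $L_\Dcal(f)+\eps$ is deterministic and $\widehat h$ does not depend on $f$, so we may take the infimum over $f$.

\paragraph{Running time.}
Store the centers in order of creation; a point belongs to the cell of the first center within distance $r$ of it. For each cell keep its current value and the sum of its past values. For a cell opened in round $t$, these start at $1/2$ and $(t-1)/2$. Outside all cells, $\widehat h=1/2$. Each round, and each evaluation of $\widehat h$, thus takes time $O(|A|)$, where $|A|\le\min\{n,K\}$. \qed

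\begin{remark}[Weak average]
The proofs also cover the larger class of functions with $\sup_{s>0}s\,\mu(\Lambda_f^\beta\ge s)\le H$. Since $f$ takes values in $[0,1]$, they use smoothness only through the bound $\E_\mu\min\{1,r^\beta\Lambda_f^\beta\}\le\eps/4$, with $\alpha$ in place of $\eps$ in Theorem~\ref{thm:bracket}. For $\eps\le1/2$, set $\lambda=\log(1/\eps)$, $r=2\left(\frac{\eps}{64H\lambda}\right)^{1/\beta}$ and $\tau=\frac{\eps}{32\lambda}\ge Hr^\beta$. Every $f$ in the larger class satisfies
\[
\E_\mu\min\{1,r^\beta\Lambda_f^\beta\}\le\int_0^1\min\{1,\tau/s\}\,ds=\tau\,(1+\log\lambda+\log32+\lambda)\le7\tau\lambda\le\eps/4~,
\]
where we used $1+\log\lambda\le\lambda$ and $\log32\le5\lambda$. Hence, for $\eps,\alpha\le1/2$, all three theorems hold for this class once $8H$ is replaced by $64H\log(1/\eps)$ or $64H\log(1/\alpha)$, as appropriate.
\end{remark}

\begin{thebibliography}{99}

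\bibitem[Ashlagi et~al.(2021)]{agk21}
Y.~Ashlagi, L.-A. Gottlieb, and A.~Kontorovich.
Functions with average smoothness: structure, algorithms, and learning.
In \emph{Conference on Learning Theory}, 2021. arXiv:2007.06283.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cl06}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi et~al.(2004)]{ccg04}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
On the generalization ability of on-line learning algorithms.
\emph{IEEE Transactions on Information Theory}, 50(9):2050--2057, 2004.

\bibitem[De~Rosa et~al.(2015)]{doc15}
R.~De~Rosa, F.~Orabona, and N.~Cesa-Bianchi.
The ABACOC algorithm: a novel approach for nonparametric classification of data streams.
arXiv:1508.04912, 2015.

\bibitem[Gy\"orfi et~al.(2002)]{gkkw02}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk.
\emph{A Distribution-Free Theory of Nonparametric Regression}.
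Springer, 2002.

\bibitem[Hanneke et~al.(2023)]{hkk23}
S.~Hanneke, A.~Kontorovich, and G.~Kornowski.
Near-optimal learning with average H\"older smoothness.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2302.06005.

\bibitem[Hanneke et~al.(2024)]{hkk24}
S.~Hanneke, A.~Kontorovich, and G.~Kornowski.
Efficient agnostic learning with average smoothness.
In \emph{Algorithmic Learning Theory}, PMLR 237:719--731, 2024.
Theorem numbers refer to arXiv:2309.17016.

\bibitem[Hazan and Megiddo(2007)]{hm07}
E.~Hazan and N.~Megiddo.
Online learning with prior knowledge.
In \emph{Conference on Learning Theory}, 2007.

\bibitem[Kpotufe and Orabona(2013)]{ko13}
S.~Kpotufe and F.~Orabona.
Regression-tree tuning in a streaming setting.
In \emph{Advances in Neural Information Processing Systems}, pages 1788--1796, 2013.

\bibitem[Kuzborskij and Cesa-Bianchi(2020)]{kc20}
I.~Kuzborskij and N.~Cesa-Bianchi.
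Locally-adaptive nonparametric online learning.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2002.01882.

\bibitem[Liautaud et~al.(2024)]{lgw24}
P.~Liautaud, P.~Gaillard, and O.~Wintenberger.
Minimax-optimal and locally-adaptive online nonparametric regression.
arXiv:2410.03363, 2024.

\bibitem[van~der Vaart and Wellner(1996)]{vw96}
A.~W. van~der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}.
Springer, 1996.

\bibitem[Zinkevich(2003)]{z03}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{International Conference on Machine Learning}, 2003.

\end{thebibliography}

\end{document}
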